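# Higher-order asymptotic formulas for the derivatives of probability functions and their optimal computational cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance constrained programming requires the derivatives of $P(x)=\mathbb P(g_p(x,\Lambda)\le c_p,\ p=1,\dots,n)$, where $x\in\mathbb R^d$ and $\Lambda\in\mathbb R^N$ is normal with small standard deviation $\sigma$. Garnier, Omrane and Rouchdy obtained the leading terms of the gradient and Hessian from $1+2d+2N$ calls of $g$. We determine the cost of all further terms. We assume that $g$ is smooth, that its linearization has an invertible covariance matrix, and that $P$ satisfies a mild regularity condition. Errors refer to the scaled derivatives $\sigma^{|\alpha|}\partial^\alpha P$ as $\sigma\to0$ in fixed dimensions.

The probability and its gradient are obtained with error $O(\sigma^2)$, instead of $O(\sigma)$, from $N+(n+1)d+n(n+1)/2+2$ exact calls. This is within one call of the minimum among methods whose calls do not depend on the levels $c$. For fixed $n$ and for $d,N\ge2$, the optimal cost of an error $O(\sigma^k)$ for the derivatives of order $r$ is, up to constant factors,
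$$N^{\lceil k/2\rceil}+\max_{0\le s\le\min(r,k)}d^sN^{\lfloor (k-s)/2\rfloor}.$$
Two deterministic rounds of calls attain this cost, and the lower bound holds for all adaptive randomized methods.

**Keywords:** Applied probability; Stochastic programming; Random constraints; Monte Carlo methods; Evaluation complexity

## 1. Introduction

In chance constrained programming, a deterministic cost $J(x)$, $x\in\mathbb R^d$, is minimized subject to a lower bound on the probability
$$P(x)=\mathbb P\big(g_p(x,\Lambda)\le c_p,\ p=1,\dots,n\big).\tag{1}$$
Optimization routines need the gradient of $P$, and often its Hessian. When $g$ is an expensive computer code, the natural measure of cost is the number of points at which $g$ is called.

Exact representations of these derivatives are given by Prékopa (1995), Kibzun and Uryasev (1998), van Ackooij and Henrion (2014), and van Ackooij and Malick (2017). For nonlinear $g$ they are integrals, and sampling them requires new calls for each sample. Garnier et al. (2009) avoided this when $\Lambda\in\mathbb R^N$ is normal with small standard deviation $\sigma$. They linearized $g$ in $\Lambda$ and kept the dominant terms, at the cost of $1+2d+2N$ calls. Their rigorous estimates concern the gradient of the linearized model. In the region where $P$ varies, their formulas have in general a relative error of order $\sigma$.

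Later work uses richer surrogates. These include dimensional decompositions (Rahman and Ren, 2014), quadratic Taylor models with a low-rank Hessian (Chen and Ghattas, 2021), and low-rank Taylor series fitted to directional derivatives (Alger et al., 2026). Their efficiency rests on weak interactions or low rank. Tong et al. (2022) treat the different regime of rare violations. Without such structure, a Taylor model of degree $k$ has of the order of $N^k$ coefficients.

Small-noise expansions of every order are classical (Bhattacharya and Ghosh, 1978; Watanabe, 1987). The closest result on their cost that we know is the ABC method of DiCiccio and Efron (1992). It computes second-order confidence limits for a scalar statistic from a linear number of evaluations, using a gradient, a trace and one directional curvature.

This paper gives upper and lower bounds on the cost of each order of accuracy, for joint constraints and derivatives of any order. The hypotheses, stated in Section 2, are smoothness of $g$, invertibility of the linearized covariance matrix, and a mild regularity condition on $P$. A method has *order $k$* if it computes the scaled derivatives with error $O(\sigma^k)$. It is *level-free* if the same calls serve for all levels $c$, as in Garnier et al. (2009).

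- Theorem 2 gives $P$ and its gradient at order two from $N+(n+1)d+n(n+1)/2+2$ exact calls. The Hessian takes $d(d+1)/2$ more. Both counts are within one call of the minimum for level-free methods. For a single constraint and $N\ge2$, the first count does not exceed $1+2d+2N$.
- Theorem 3 treats every order $k$. It determines the optimal cost of level-free methods in all three parameters $d,N,n$, up to factors depending only on $k$. For each fixed $n$, this cost is also optimal, up to constant factors, among all methods.
- Theorem 3 also shows that adaptation is necessary. For fixed $n$ and $d$ comparable to $N$, the gradient at order $k$ costs about $N^{\lceil k/2\rceil}$ calls in two rounds. It costs about $N^k$ calls if all points are chosen in advance.

The error estimates are asymptotic in $\sigma$, and their constants depend on the dimensions.

Section 2 states the hypotheses and the expansion. Section 3 treats the gradient and Hessian at order two, and Section 4 treats arbitrary orders. The lower bounds are proved in Section 5, and Section 6 gives a consequence for optimization. The remainder estimates are in Appendix A.

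## 2. The probabilistic constraint

### 2.1. Hypotheses

Let $\Lambda=\sigma\xi$, with $\xi$ standard normal in $\mathbb R^N$. A covariance matrix $\sigma^2K_0$ is covered by replacing $g(x,\lambda)$ with $g(x,K_0^{1/2}\lambda)$. We translate the point of interest to $x=0$ and set
$$L=\partial_xg(0,0),\qquad G=\partial_\lambda g(0,0),\qquad \Gamma=GG^t,\qquad b=\frac{c-g(0,0)}\sigma .$$
Let $\Phi_\Gamma$ and $p_\Gamma$ be the distribution function and density of $\mathcal N(0,\Gamma)$, and let $\Phi$ and $\varphi$ be those of $\mathcal N(0,1)$.

Fix integers $k,r\ge1$. The quantity to be estimated is
$$\mathcal D=\big(\sigma^{|\alpha|}\partial^\alpha P(0)\big)_{|\alpha|\le r}.$$
This scaling is natural because $P$ varies over distances of order $\sigma$. Given $B\ge1$ and $\sigma$, the pair $(g,c)$ is *admissible* if it satisfies the following two conditions.

- **(H1)** The map $g:\mathbb R^{d+N}\to\mathbb R^n$ is Borel. On the unit ball it is of class $C^{k+2r+2}$, with partial derivatives of orders $1$ to $k+2r+2$ bounded by $B$. Moreover $\det\Gamma\ge1/B$, so that $n\le N$.
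- **(H2)** On $\{|x|<\sigma\}$, the function $P$ is of class $C^{r+1}$, with partial derivatives up to that order bounded by $e^{B/\sigma}$.

Some condition like (H2) is needed, because a local hypothesis on $g$ does not make $P$ differentiable. It holds for all $c$ and small $\sigma$ if $g$ is smooth on $\{|x|\le1\}\times\mathbb R^N$ and its derivatives and $1/\det(\partial_\lambda g\,\partial_\lambda g^t)$ grow at most polynomially in $\lambda$ (see Appendix A).

Throughout, $\sigma$ is small. The constants $C$ and those in $O(\cdot)$ may depend on $k,r,d,N,n,B$, but not on $\sigma$ or on the admissible pair.

### 2.2. The asymptotic expansion

Let $T_m$ be the homogeneous term of degree $m$ in the Taylor expansion of $g$ at the origin. Define polynomials $A_{j,\alpha}(\theta)$, $\theta\in\mathbb R^n$, by the following identity of formal series in $\sigma$ and $y$:
$$\sum_{j,\alpha}\sigma^j\frac{y^\alpha}{\alpha!}A_{j,\alpha}(\theta)=\mathbb E\exp\Big(\theta\cdot Ly+\sum_{m=2}^k\sigma^{m-1}\,\theta\cdot T_m(y,\xi+G^t\theta)\Big).\tag{2}$$

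**Proposition 1.** *Under (H1) and (H2), for $|\alpha|\le r$,*
$$\sigma^{|\alpha|}\partial^\alpha P(0)=\sum_{j=0}^{k-1}\sigma^jA_{j,\alpha}(-\nabla)\Phi_\Gamma(b)+O(\sigma^k).\tag{3}$$
*Under (H1) alone, (3) holds with $\partial^\alpha P(0)$ replaced by the forward difference quotient of step $\sigma^{k+1}$.*

This is an expansion of Watanabe's type with a parameter. We prove it in Appendix A by his method of integration by parts.

We will also use the identity
$$\partial^\nu\Phi_\Gamma(b)=\int_{z\le b}\partial^\nu p_\Gamma(z)\,dz.\tag{4}$$
It shows that $\partial^\nu\Phi_\Gamma(b)$ is bounded and Lipschitz in $(b,\Gamma)$, for $b\in\mathbb R^n$ and $\Gamma$ in a compact set of positive definite matrices. Hence it suffices to compute $b$, $\Gamma$ and the coefficients of the polynomials $\sigma^jA_{j,\alpha}$ with error $O(\sigma^k)$.

### 2.3. The computational cost

A *call* returns the vector $g(x,\lambda)$ at one point. All other operations are free. A *method* knows $\sigma$, $c$ and $B$, makes at most $q$ calls, and returns an estimate $\widehat{\mathcal D}$. Each point, and the estimate, may depend measurably on the earlier answers and on a random seed. The error of the method is
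$$e_B(\sigma)=\sup_{(g,c)\text{ admissible}}\mathbb E|\widehat{\mathcal D}-\mathcal D|.$$

The method has *order $k$* if $e_B(\sigma)=O(\sigma^k)$ for every $B$. It is *level-free* if it does not use $c$ to choose its points. It has a *fixed stencil* if it does not use the earlier answers to choose them.

## 3. The gradient and Hessian of the probability $P(x)$

### 3.1. The corrected expressions

With all derivatives of $g$ taken at the origin, set
$$L_i(\theta)=\theta\cdot\partial_{x_i}g,\qquad H_0(\theta)=\tfrac12\,\theta\cdot\big(\Delta_\lambda g+\partial_\lambda^2g[G^t\theta,G^t\theta]\big),$$
$$H_i(\theta)=\theta\cdot\partial_{x_i}\partial_\lambda g[G^t\theta],\qquad H_{il}(\theta)=\theta\cdot\partial_{x_i}\partial_{x_l}g.$$
For $k=2$, Proposition 1 reads
$$\begin{aligned}
P&=[1+\sigma H_0](-\nabla)\Phi_\Gamma(b)+O(\sigma^2),\\
\sigma\,\partial_iP&=[L_i+\sigma(L_iH_0+H_i)](-\nabla)\Phi_\Gamma(b)+O(\sigma^2),\\
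\sigma^2\partial_i\partial_lP&=[L_iL_l+\sigma(L_iL_lH_0+L_iH_l+L_lH_i+H_{il})](-\nabla)\Phi_\Gamma(b)+O(\sigma^2).
\end{aligned}\tag{5}$$

The leading terms of the last two lines are formulas (23) and (28) of Garnier et al. (2009). Their unsimplified gradient formula (14) also contains $H_i$. It does not contain $L_iH_0$, which has the same size and is lost in the linearization.

### 3.2. Computation with few calls

Let
$$q_1=N+(n+1)d+\frac{n(n+1)}2+2,\qquad q_2=q_1+\frac{d(d+1)}2 .$$

**Theorem 2.** *Let $k=2$ and $r\in\{1,2\}$, and consider the admissible pairs of Section 2.1.*

*(i) There is a deterministic level-free method of order two that makes $q_r$ calls in two rounds.*

*(ii) There are $B,\kappa,\sigma_0>0$ such that every level-free method with at most $q_r-2$ calls has $e_B(\sigma)\ge\kappa\sigma$ for $\sigma<\sigma_0$.*

*Proof of (i).* Put $\eta=\sigma^2$ and $\bar g=g-g(0,0)$. Let $s_0,\dots,s_N$ be unit vectors forming a regular simplex in $\mathbb R^N$, so that $\sum s_j=0$ and $\sum s_js_j^t=\frac{N+1}NI$.

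The first round makes $N+d+2$ calls to form
$$\widehat Le_i=\frac{\bar g(\eta e_i,0)}\eta,\qquad
\widehat G=\frac N{(N+1)\eta}\sum_j\bar g(0,\eta s_j)s_j^t,\qquad
\widehat\Delta=\frac{2N}{(N+1)\eta^2}\sum_j\bar g(0,\eta s_j).$$
By Taylor's formula, these approximate $Le_i$, $G$ and $\Delta_\lambda g$ with error $O(\sigma^2)$. The vector $b$ is known exactly.

Let $w_1,\dots,w_n$ be the rows of $\widehat G$. The second round calls $g$ at $(0,\sigma w)$ for the $n(n+1)/2$ vectors $w=w_p$ and $w=w_p+w_{p'}$, $p<p'$. It also calls $g$ at the $nd$ points $(\eta e_i,\sigma w_p)$. We have
$$\frac{2\big(\bar g(0,\sigma w)-\sigma\widehat Gw\big)}{\sigma^2}=\partial_\lambda^2g[w,w]+O(\sigma),\tag{6}$$
$$\frac{\bar g(\eta e_i,\sigma w_p)-\bar g(0,\sigma w_p)-\bar g(\eta e_i,0)}{\eta\sigma}=\partial_{x_i}\partial_\lambda g[w_p]+O(\sigma).$$
The second identity holds because its left side is an average of the mixed derivative over a rectangle of diameter $O(\sigma)$.

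After polarization, the coefficients of $H_0$ and $H_i$ are known with error $O(\sigma)$. For $r=2$, the analogue of (6) in the variable $x$, in the directions $e_i$ and $e_i+e_l$, gives $H_{il}$ with error $O(\sigma)$ from $d(d+1)/2$ further calls. All these polynomials are multiplied by $\sigma$ in (5), so the total error is $O(\sigma^2)$. ∎

Part (ii) is proved in Section 5.2. For $n=1$, the polynomial $H_0$ consists of the trace and the directional curvature used in the ABC method.

The count $q_1$ is at most $1+2d+2N$ as soon as $N\ge(n-1)d+n(n+1)/2+1$. For the dimensions of the aircraft problem of Garnier et al. (2009), namely $d=6$, $N=16$ and $n=6$, we get $q_1=81$ and $q_2=102$. Their simplified and unsimplified gradient estimators take $45$ and $429$ calls, and both have order one.

The short step $\eta$ makes this scheme sensitive to errors in the values of $g$, which should be $O(\sigma^5)$. The scheme of Section 4 with $k=2$ tolerates errors $O(\sigma^3)$, at the price of a constant factor in the cost.

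### 3.3. Monte Carlo estimation

For any $k$, let $\widehat b$, $\widehat\Gamma$ and $\widehat A_\alpha$ be the computed approximations of $b$, $\Gamma$ and $\sum_{j<k}\sigma^jA_{j,\alpha}$. By (4), we can estimate $\sigma^{|\alpha|}\partial^\alpha P(0)$ by
$$\frac1M\sum_{l=1}^M\mathbf 1_{\{Z^{(l)}\le\widehat b\}}\,\frac{\big(\widehat A_\alpha(-\nabla)p_{\widehat\Gamma}\big)(Z^{(l)})}{p_{\widehat\Gamma}(Z^{(l)})},$$
where the $Z^{(l)}$ are independent with law $\mathcal N(0,\widehat\Gamma)$. The ratio is a polynomial with bounded coefficients. The root mean square error is therefore $O(\sigma^k+M^{-1/2})$, and the sampling makes no call of $g$.

### 3.4. Application to an exponential model

Take $d=N=n=1$, $g(x,\lambda)=x+e^\lambda-1$ and $c=\sigma b$, with $b$ fixed. Near zero, $P(x)=\Phi(\sigma^{-1}\ln(1+\sigma b-x))$, so
$$\sigma P'(0)=-\varphi(b)\big[1+\sigma(b^3/2-b)\big]+O(\sigma^2).$$
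Here $L_1=\theta$, $H_1=0$ and $H_0=(\theta+\theta^3)/2$, and (5) gives exactly these two terms. Both gradient formulas of Garnier et al. (2009) give only $-\varphi(b)$.

## 4. The derivatives of the probability $P(x)$ at any order

### 4.1. The optimal cost

For $\mu\ge1$, define
$$\Psi(\mu)=N^{\lceil k/2\rceil}+\max\big\{d^s\mu^\beta N^\ell:\ s\le r,\ s+\beta+2\ell\le k\big\},$$
where $s,\beta,\ell$ range over the nonnegative integers.

**Theorem 3.** *Let $k,r\ge1$ and consider the admissible pairs of Section 2.1. There are constants $\gamma_k,C_k>0$, depending only on $k$, with the following properties.*

*(i) There is a deterministic level-free method of order $k$ that makes at most $C_k\Psi(n)$ calls in two rounds. There is a fixed-stencil method of order $k$ that makes at most $C_k\Psi(N)$ calls. Both keep their order if each call has an error $O(\sigma^{k+1})$.*

*(ii) Let $d,N\ge2$. There are $B,\kappa,\sigma_0>0$ such that $e_B(\sigma)\ge\kappa\sigma^{k-1}$ for $\sigma<\sigma_0$, for*

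- *every method with fewer than $\gamma_k\Psi(1)$ calls;*
- *every level-free method with fewer than $\gamma_k\Psi(n)$ calls;*
- *every fixed-stencil method with fewer than $\gamma_k\Psi(N)$ calls.*

*These lower bounds hold even if only the derivatives of order exactly $r$ are required.*

Since $\Psi(1)\le\Psi(n)\le n^k\Psi(1)$, the optimal cost over all methods is of order $\Psi(1)$ for each fixed $n$. This is the expression in the abstract. The first values of $\Psi(n)$, up to constant factors, are as follows.

| Error | Gradient ($r=1$) | Hessian ($r=2$) |
|---|---|---|
| $O(\sigma)$ | $N+d$ | $N+d$ |
| $O(\sigma^2)$ | $N+n^2+nd$ | $N+n^2+d^2$ |
| $O(\sigma^3)$ | $N^2+n^3+dN+dn^2$ | $N^2+n^3+dN+d^2n$ |
| $O(\sigma^4)$ | $(N+n^2)(N+n^2+nd)$ | $(N+n^2)(N+n^2+d^2)$ |

For fixed $n$, a budget linear in $d+N$ thus allows order two for the gradient and order one for the Hessian, and no higher order.

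The rest of this section proves (i). The first round computes the low-order derivatives of $g$ in full. The remaining derivatives then enter (3) only linearly, and the second round evaluates the linear combinations that are needed. This resembles the one-step correction of a plug-in estimator in statistics (see Bickel and Ritov, 1988). The main point is to bound the cost of the second round.

### 4.2. Directional derivatives

A *probe* is the computation, with error $O(\sigma^k)$, of the vector
$$\sigma^{m-1}D^mg(0,0)[w_1,\dots,w_m]\in\mathbb R^n,\tag{7}$$
where $1\le m\le k$ and the $w_i\in\mathbb R^{d+N}$ are given bounded vectors.

A probe costs at most $4^k$ calls. Indeed, on bounded sets the function $\tau\mapsto\sigma^{-1}g(\sigma\sum\tau_iw_i)$ differs by $O(\sigma^k)$ from its Taylor polynomial of degree $k$. The coefficient of $\tau_1\cdots\tau_m$ in that polynomial is (7). By interpolation, this coefficient is a fixed linear combination of the values of the polynomial on the grid $\{\tau\in\mathbb N_0^m:\sum\tau_i\le k\}$, which has $\binom{m+k}k\le4^k$ points. Errors $O(\sigma^{k+1})$ in the calls change the result by $O(\sigma^k)$.

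### 4.3. Representation of the coefficients by diagrams

Write $S_{s,t}=\sigma^{s+t-1}\partial_x^s\partial_\lambda^tg(0,0)$. This bounded tensor has *type* $(s,t)$ and *weight* $s+t-1$. It has $s$ slots for $x$-directions and $t$ slots for $\lambda$-directions.

Expand the exponential in (2), use multilinearity, and compute the Gaussian moments by Wick's formula. For $j<k$ and $|\alpha|\le r$, each coefficient of $\sigma^jA_{j,\alpha}$ becomes a fixed linear combination of values of diagrams, multiplied by products of entries of $L$. A *diagram* is described as follows.

- Each vertex carries one component of a tensor $S_{s,t}$ with $s+t\ge2$. The index $p\in\{1,\dots,n\}$ of this component is the *label* of the vertex.
- Each $x$-slot contains a coordinate vector. There are at most $r$ such slots in total.
- Each $\lambda$-slot either contains a row of $G$, and is then called *marked*, or is paired with another $\lambda$-slot. The pairs are the edges of the diagram, and loops are allowed.
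- The weights of the vertices add up to at most $k-1$.

The *value* of a diagram is the product of its tensors, summed over one index in $\{1,\dots,N\}$ for each edge. Its *shape* is what remains when the labels, coordinate vectors and rows of $G$ are forgotten. A diagram has at most $k-1$ vertices and $2(k-1)$ slots, so the number of shapes is bounded in terms of $k$ alone.

Probing all entries of all $S_{s,t}$ with $s\le r$ and $s+t\le k$ gives $L$, $G$ and every diagram value with error $O(\sigma^k)$. This is a fixed-stencil method with at most $C_k\Psi(N)$ calls.

### 4.4. Computation in two rounds

Call a type $(s,t)$ *light* if
$$s=0\ \text{ and }\ 1\le t\le\lceil k/2\rceil,\qquad\text{or}\qquad 1\le s\le r\ \text{ and }\ s+2t\le k.$$
The other types that occur in diagrams are *heavy*.

**First round.** Call $g(0,0)$ and probe all entries of the light tensors. There are $d^sN^t\le\Psi(1)$ entries for each light type. This gives $b$, $L$, $G$ and all diagrams without a heavy vertex, with error $O(\sigma^k)$.

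A heavy type has weight at least $k/2$. This is immediate if $s=0$. If $s\ge1$, then $s+2t\ge k+1$, so $2(s+t-1)\ge k+s-1\ge k$. Consequently a diagram has at most one heavy vertex.

**Second round.** Fix a shape with a heavy vertex. Suppose this vertex has $s_0$ $x$-slots, $\beta_0$ marked slots and $\ell_0$ loops. Remove it and consider the connected components of the remaining graph. Those that were not adjacent to it contribute scalar factors known from the first round.

Number the other components $a=1,2,\dots$. Suppose component $a$ has $V_a$ vertices, $s_a$ $x$-slots, $\beta_a$ marked slots, and $j_a\ge1$ edges to the heavy vertex. Contracting its internal edges gives a bounded tensor $W_a$ with $j_a$ free slots, known with error $O(\sigma^k)$. Decompose it as
$$W_a=\sum_{i_1,\dots,i_{j_a-1}=1}^Ne_{i_1}\otimes\cdots\otimes e_{i_{j_a-1}}\otimes W_a[e_{i_1},\dots,e_{i_{j_a-1}},\,\cdot\,].$$
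Write each loop at the heavy vertex as $\sum_ie_i\otimes e_i$. The contraction with the heavy tensor is now a sum of quantities of the form (7). Their directions are known with error $O(\sigma^k)$, so probes in the computed directions give the diagram value with error $O(\sigma^k)$.

We count these probes over all diagrams of the given shape. The tensor $W_a$ has at most $d^{s_a}n^{\beta_a+V_a}$ versions. The label of the heavy vertex costs nothing, because a probe returns all $n$ components. Hence at most $d^sn^\beta N^\ell$ probes are needed, where
$$s=s_0+\sum_as_a\le r,\qquad\beta=\beta_0+\sum_a(\beta_a+V_a),\qquad\ell=\ell_0+\sum_a(j_a-1).$$

Component $a$ is connected, so it has $E_a\ge V_a-1$ internal edges. Its total weight is its number of slots minus $V_a$, that is,
$$s_a+\beta_a+j_a+2E_a-V_a\ \ge\ s_a+\beta_a+j_a+V_a-2.$$
The heavy vertex has weight $s_0+\beta_0+2\ell_0+\sum_aj_a-1$. Adding these weights gives
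$$k-1\ \ge\ s+\beta+2\ell-1.$$
Thus $d^sn^\beta N^\ell\le\Psi(n)$.

Summing over the shapes gives at most $C_k\Psi(n)$ calls. All points of the second round are determined by the first round, and no point depends on $c$. With Section 2.2, this proves Theorem 3(i). ∎

## 5. Lower bounds on the computational cost

### 5.1. Directions not seen by a method

We use a Gaussian average-case argument, as is usual in information-based complexity (Traub et al., 1988).

Let $V$ be a Euclidean space, $Z$ a compact set of unit vectors of $V$, and $\Omega$ a compact cube, possibly reduced to a point. Consider problems of the form
$$g=g_{\sigma,\omega}+I_\sigma h,\qquad c=c_{\sigma,\omega},\qquad h\in V,\ \omega\in\Omega,$$
where $I_\sigma$ is a linear map from $V$ to functions. Assume that for $|h|\le1$ and small $\sigma$ they are admissible with a common $B$.

**Lemma 4.** *Suppose that:*

*(a) for any $q$ points there is $z\in Z$ such that $I_\sigma z$ vanishes at all of them;*

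*(b) some subvector of $\mathcal D$ equals $U(\sigma,\omega)+\sigma^jY(h,\omega)+o(\sigma^j)$, uniformly in $|h|\le1$ and $\omega$, with $Y$ continuous;*

*(c) for every $|h|\le1/2$ and $z\in Z$ there is $\omega$ such that $\tau\mapsto Y(h+\tau z,\omega)$ is not constant on $[-1/2,1/2]$.*

*Then there are $\kappa,\sigma_0>0$ such that $e_B(\sigma)\ge\kappa\sigma^j$ for $\sigma<\sigma_0$, for every method with at most $q$ calls whose points on these problems do not depend on $\omega$.*

*Proof.* Take $h$ standard normal in $V$ and, independently, $\omega$ uniform in $\Omega$. Fix the seed of the method. Let $\mathcal T$ be the list of its points and of the values of $I_\sigma h$ at them. The output is a function of $(\mathcal T,\omega)$.

Each call reveals linear functionals of $h$ that are determined by the previous values. By induction on the calls, conditionally on $\mathcal T$, the vector $h$ is a fixed vector plus a standard normal vector of the subspace
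$$V_0=\{z:\ I_\sigma z\text{ vanishes at the points of }\mathcal T\},$$
and the fixed vector is orthogonal to $V_0$.

Given $\mathcal T$, choose $z\in Z\cap V_0$ and write $h=h'+\tau z$ with $h'\perp z$. Then $\tau$ is standard normal and independent of $h'$, and $|h'|\le|h|$.

Put $K=[-1/2,1/2]$. The function
$$(h',z)\mapsto\mathbb E_\omega\iint_{K^2}|Y(h'+\tau z,\omega)-Y(h'+\tau'z,\omega)|\,d\tau\,d\tau'$$
is continuous on $\{|h'|\le1/2\}\times Z$ and positive by (c). Let $D_0>0$ be its minimum.

For any vector $\widehat Y$, the triangle inequality shows that $\int_K|\widehat Y-Y(h'+\tau z,\omega)|\,d\tau$ is at least half of the double integral above. We restrict to $|h'|\le1/2$ and $\tau\in K$, and then average over $\mathcal T$. For any function $\widehat Y$ of $(\mathcal T,\omega)$ this gives
$$\mathbb E\big[\mathbf 1_{\{|h|\le1\}}|\widehat Y-Y(h,\omega)|\big]\ \ge\ \tfrac12\varphi(1/2)\,D_0\,\mathbb P(|h|\le1/2).$$
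Take for $\widehat Y$ the relevant subvector of the output, minus $U$, divided by $\sigma^j$. Averaging over the seed and using (b) completes the proof. ∎

### 5.2. Proof of Theorem 2(ii)

Split vectors of $\mathbb R^N$ as $(u,v)$ with $u\in\mathbb R^n$. Let $V$ be the space of pairs $(a,h)$, where $a\in\mathbb R^{N-n}$ and $h(y,u)$ is a polynomial of total degree at most two and of degree at most $r$ in $y$. Then
$$\dim V=N-n+\binom{n+2}2+(n+1)d+\mathbf 1_{\{r=2\}}\frac{d(d+1)}2=q_r-1.$$

Let $\chi_0$ be smooth, compactly supported and equal to one near zero. For $\lambda=(u,v)$, put
$$g_1=\lambda_1+\sqrt\sigma\,a\cdot v+\sigma^2h(x/\sigma,u/\sigma)\chi_0(\lambda),\qquad g_p=\lambda_p\quad(2\le p\le n),$$
and take $c=\sigma\omega$ with $\omega\in[1,2]^n$. The points of a level-free method do not depend on $\omega$. With $Z$ the unit sphere, (a) holds for $q\le q_r-2$.

For $\sigma\le1$, the coefficients of $\sigma^2h(x/\sigma,u/\sigma)$ are bounded by those of $h$. We can therefore scale the norm of $V$ so that, on its unit ball, $\partial g_1/\partial\lambda_1\ge1/2$ whenever $|x|\le1$. Then (H1) holds.

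At $x=\sigma y$, $|y|\le1$, the first constraint reads $\xi_1\le\psi(y,\xi')$. Here $\xi'=(\xi_2,\dots,\xi_N)=(u',v)$, and $\psi$ is the unique solution of
$$\psi+\sqrt\sigma\,a\cdot v+\sigma h(y,\psi,u')\chi_0(\sigma\psi,\sigma\xi')=\omega_1.$$
The left side has derivative at least $1/2$ in $\psi$. Thus $|\psi-\omega_1|\le C\sqrt\sigma(1+|\xi'|)^2$, and implicit differentiation bounds the $y$-derivatives of $\psi$ by polynomials in $|\xi'|$. Since
$$P(\sigma y)=\mathbb E\big[\Phi(\psi)\mathbf 1_{\{u'\le\omega'\}}\big],\qquad\omega'=(\omega_2,\dots,\omega_n),$$
(H2) follows.

Substituting the bound on $\psi-\omega_1$ into the equation and its $y$-derivatives gives
$$\psi=\omega_1-\sqrt\sigma\,a\cdot v-\sigma h(y,\omega_1,u')+O\big(\sigma^{3/2}(1+|\xi'|)^C\big),$$
with the same remainder for the first two $y$-derivatives. Expand $\Phi$ at $\omega_1$. The term in $\sqrt\sigma$ has mean zero, so (b) holds with $j=1$ and
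$$Y_\alpha=-\varphi(\omega_1)\,\mathbb E\Big[\Big(\partial_y^\alpha h(0,\omega_1,u')+\tfrac12\mathbf 1_{\{\alpha=0\}}\omega_1|a|^2\Big)\mathbf 1_{\{u'\le\omega'\}}\Big].$$

Consider a line with direction $z=(a_z,h_z)\ne0$. If $a_z\ne0$, the coefficient of $\tau^2$ in $Y_0$ is nonzero. If $a_z=0$, then $\partial_y^\alpha h_z(0,\cdot)$ is a nonzero polynomial for some $|\alpha|\le r$. Differentiating in $\omega_2,\dots,\omega_n$ shows that the coefficient of $\tau$ in $Y_\alpha$ does not vanish for all $\omega$. Thus (c) holds, and Lemma 4 applies. ∎

### 5.3. Proof of Theorem 3(ii)

Write $x=(x',x_d)$ and $\lambda=(\lambda_1,\lambda')$. Fix $b_*>0$ such that $\Phi^{(i)}(b_*)\ne0$ for $1\le i\le r+k+2$. For a homogeneous polynomial $h$ of degree $m\ge1$, take
$$g_1=x_d+\lambda_1+a\cdot\lambda'+h(x',\lambda'),\qquad g_p=\lambda_p\quad(2\le p\le n),\qquad c_1=\sigma b_*.$$
The first $n$ columns of $G$ have determinant one, so $\det\Gamma\ge1$. Moreover
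$$P(\sigma y)=\mathbb E\Big[\Phi\big(b_*-y_d-a\cdot\xi'-\sigma^{m-1}h(y',\xi')\big)\prod_{p=2}^n\mathbf 1_{\{\xi_p\le c_p/\sigma\}}\Big].\tag{8}$$

We may differentiate (8) under the expectation, and the problems are admissible for bounded $a$ and $h$. A factor with $c_p=1$ can be dropped, with an exponentially small error in every derivative.

Let $\delta(i,j)\ge i^j/j!$ be the dimension of the space of homogeneous polynomials of degree $j$ in $i$ variables, with $\delta(i,0)=1$. We apply Lemma 4 to three families, each time with an exponent $j\le k-1$.

**The terms $d^sn^\beta N^\ell$.** Take $a=0$ and $1\le n'\le n$. Split $\lambda'=(u,v)$ with $u=(\lambda_2,\dots,\lambda_{n'})$, and split $\xi'$ in the same way. Set $c_p=\sigma\omega_p$ for $2\le p\le n'$, with $\omega\in[0,1]^{n'-1}$, and $c_p=1$ for $p>n'$.

Let $V$ consist of the polynomials that are homogeneous of degrees $s,\beta,2\ell$ in $x',u,v$ respectively. Here $s\le r$ and $m=s+\beta+2\ell\le k$, and we assume that $s\ge1$ or $m\ge2$. By (8), the derivatives $\partial_{y'}^\alpha\partial_{y_d}^{r-s}$, $|\alpha|=s$, satisfy (b) with $j=m-1$ and
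$$Y_\alpha(h,\omega)=(-1)^{r-s+1}\Phi^{(r-s+1)}(b_*)\,\mathbb E\big[\partial_{x'}^\alpha h(u,v)\mathbf 1_{\{u\le\omega\}}\big].$$

To define $Z$ we adapt the squaring argument used for lower bounds in cubature (Stroud, 1971). Consider polynomials
$$f=\sum_{\alpha,\nu}x'^\alpha u^\nu f_{\alpha\nu}(v)$$
that are homogeneous of degrees $s,\beta,\ell$, together with indices $(\alpha_0,\nu_0)$ such that
$$\mathbb Ef_{\alpha_0\nu_0}^2=\max_{\alpha,\nu}\mathbb Ef_{\alpha\nu}^2=1.$$
Let $Z$ be the set of products $f\,f_{\alpha_0\nu_0}\in V$, normalized to unit length. It is compact. Condition (a) holds if
$$q<\delta(d-1,s)\,\delta(n'-1,\beta)\,\delta(N-n',\ell),\tag{9}$$
because a nonzero $f$ then vanishes at any $q$ given points.

For $z\in Z$, the polynomial $u\mapsto\mathbb E_v\,\partial_{x'}^{\alpha_0}z(u,v)$ has a positive coefficient at $u^{\nu_0}$. Differentiating once in each coordinate of $\omega$ shows that $Y_{\alpha_0}(z,\cdot)\not\equiv0$. Since $Y$ is linear in $h$, (c) holds.

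For $n'=1$ and $\beta=0$, the cube $\Omega$ is a point, so the lemma applies to all methods. For $n\ge3$ and $n'=\lceil n/2\rceil$, it applies to level-free methods, and $n'-1\ge n/4$. In both cases $d-1\ge d/2$ and $N-n'\ge N/4$. The right side of (9) is then at least $4^{-k}d^sn^\beta N^\ell/k!$.

**The term $N^{\lceil k/2\rceil}$.** Take $a=0$ and $c_p=1$ for $p\ge2$. Let $\Omega$ be a point and $Z$ the unit sphere. Let $h$ be homogeneous of degree $t=\lceil k/2\rceil$ in $\lambda'$ alone. We use the derivative $\partial_{y_d}^r$.

If $t\ge2$, impose $\mathbb Eh(\xi')=0$ in the definition of $V$. Then (b) holds with $j=2t-2\le k-1$ and
$$Y(h)=\tfrac12(-1)^r\Phi^{(r+2)}(b_*)\,\mathbb Eh(\xi')^2.$$
This function is not constant on any segment.

If $t=1$, then (b) holds with $j=0$ and
$$Y(h)=(-\varrho)^r\Phi^{(r)}(\varrho b_*),\qquad\varrho=\big(1+\mathbb Eh(\xi')^2\big)^{-1/2}.$$
This is a nonconstant entire function of $\varrho$, and $\varrho$ covers an interval along any segment. So (c) holds here too.

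In both cases (a) holds for $q<\delta(N-1,t)-1$, and the lemma applies to all methods. The case $q=0$ is covered by (9) with $s=1$ and $\beta=\ell=0$. Together these cover every $q<\delta(N-1,t)/2$.

**Fixed stencils.** Take $c_p=1$ for $p\ge2$ and $a=\omega\in[-1,1]^{N-1}$. The points of a fixed-stencil method do not depend on $\omega$.

Let $V$ consist of the polynomials that are homogeneous of degree $s\le\min(r,k)$ in $x'$ and of degree $t=k-s$ in $\lambda'$, where $s\ge1$ or $k\ge2$. Let $Z$ be its unit sphere. Condition (a) holds for $q<\delta(d-1,s)\delta(N-1,t)$. Condition (b) holds with $j=k-1$ and
$$Y_\alpha(h,\omega)=(-1)^{r-s+1}\,\mathbb E\big[\Phi^{(r-s+1)}(b_*-\omega\cdot\xi')\,\partial_{x'}^\alpha h(\xi')\big],\qquad|\alpha|=s.$$

Suppose that $Y(z,\cdot)\equiv0$. Differentiating $t$ times at $\omega=0$ shows that each $\partial_{x'}^\alpha z$ is orthogonal, in Gaussian $L^2$, to all monomials of degree $t$. It is therefore orthogonal to itself, and $z=0$. This proves (c).

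**Conclusion.** The first two families cover every term of $\Psi(1)$ for all methods. For $n\ge3$, they also cover every term of $\Psi(n)$ for level-free methods. The only exceptions are the terms $1$ and $n$, which are at most $N^{\lceil k/2\rceil}$. For $n\le2$, use $\Psi(n)\le2^k\Psi(1)$.

Finally, $\Psi(N)\le2\max_{s\le\min(r,k)}d^sN^{k-s}$. These terms are covered by the third family, or by the second when $k=1$ and $s=0$. Choosing the family that corresponds to the largest term proves each assertion. ∎

## 6. Application to stochastic optimization

Consider the minimization of a differentiable function $J$ subject to $P(x)\ge1-\varepsilon$. Suppose that a routine uses one of the deterministic methods of order $k$ above. Suppose also that it stops at a point $x$, around which (H1) and (H2) hold, with
$$\widehat P(x)=1-\varepsilon,\qquad\nabla J(x)=\mu\,\widehat{\nabla P}(x),\qquad\mu\ge0,\qquad\sigma|\widehat{\nabla P}(x)|\ge\zeta>0.$$
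Then $\mu\le\sigma|\nabla J(x)|/\zeta$. The error in the unscaled gradient is $O(\sigma^{k-1})$, so
$$|P(x)-(1-\varepsilon)|\le C\sigma^k,\qquad|\nabla J(x)-\mu\nabla P(x)|\le C\zeta^{-1}\sigma^k|\nabla J(x)|.$$
The optimality conditions of the true nonlinear problem thus hold with residual $O(\sigma^k)$. In particular, $q_1$ calls per iteration reduce the bound on this residual from $O(\sigma)$ to $O(\sigma^2)$.

## 7. Conclusion

Under (H1) and (H2), the small-variance formulas for the derivatives of $P$ extend to every order. Each order can be computed in two rounds of calls, with no assumption of low rank or weak interactions. The resulting cost is optimal up to constant factors among level-free methods, and among all methods for each fixed number of constraints. At order two, the optimal level-free cost is determined within one call.

Two questions are left open. The first is the dependence on $n$ for methods that use the levels to place their calls, where our bounds differ by a factor of at most a constant times $n^k$. The second is the regime in which the dimensions grow as $\sigma$ decreases.

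## Appendix A. Complements on the asymptotic expansion

We prove Proposition 1.

**Localization.** By (H1), there is $\rho\in(0,1/2)$ with the following property. For $|x|,|\lambda|\le\rho$ and $t\in[0,1]$, the smallest singular value of $G+t(\partial_\lambda g(x,\lambda)-G)$ is at least half that of $G$.

Let $0\le\chi_0\le1$ be smooth, supported in $\{|\lambda|<\rho\}$, and equal to one for $|\lambda|\le\rho/2$. Put $\chi(\xi)=\chi_0(\sigma\xi)$. For $\sigma\le\rho$ and $|y|\le1$, set
$$R=\frac{g(\sigma y,\sigma\xi)-g(0,0)}\sigma-Ly-G\xi,\qquad F_t=Ly+G\xi+tR.$$
Then $P(\sigma y)=\mathbb P(F_1\le b)$. The function $P_\chi(y)=\mathbb E[\chi\mathbf 1_{\{F_1\le b\}}]$ satisfies, for some $\kappa>0$,
$$0\le P(\sigma y)-P_\chi(y)\le Ce^{-\kappa/\sigma^2}.\tag{A.1}$$

**Integration by parts.** Say that $W(y,\xi)$ has *size* $\epsilon$ if its derivatives of orders $0$ to $k+r+1$ are bounded by $C\epsilon(1+|\xi|)^C$. Let $f$ be smooth with bounded derivatives and $|f|\le1$. If $W$ has size $\epsilon$ and vanishes for $\xi$ outside the support of $\chi$, then
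$$\big|\partial_y^\alpha\,\mathbb E[W\,(\partial^\nu f)(F_t)]\big|\le C\epsilon,\qquad|\alpha|\le r+1,\ |\nu|\le k,\tag{A.2}$$
with $C$ independent of $f$ and $t$.

To see this, let $Q=\partial_\xi F_t$ and $X_p=Q^t(QQ^t)^{-1}e_p$. On the support of $\chi$, the matrix $(QQ^t)^{-1}$ is bounded, and so are the derivatives of $F_t$ of orders $1$ to $k+2r+2$. Since $X_p\cdot\nabla_\xi[f(F_t)]=(\partial_pf)(F_t)$, Gaussian integration by parts gives
$$\mathbb E[W(\partial_pf)(F_t)]=\mathbb E\big[\big(W\,\xi\cdot X_p-\operatorname{div}_\xi(WX_p)\big)f(F_t)\big].$$
Carry out the $y$-derivatives in (A.2), and then use this identity to remove every derivative from $f$. The function $W$ is differentiated at most $k+r+1$ times, and $F_t$ at most $k+2r+2$ times. This proves (A.2). For $t=0$ the fields $X_p$ are constant, and no support condition is needed.

**Expansion.** Taylor's formula gives
$$f(F_1)=\sum_{|\nu|<k}\frac{R^\nu}{\nu!}\partial^\nu f(F_0)+k\sum_{|\nu|=k}\frac{R^\nu}{\nu!}\int_0^1(1-t)^{k-1}\partial^\nu f(F_t)\,dt.$$
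The function $\chi R^\nu$ has size $\sigma^{|\nu|}$. By (A.2), the last sum contributes $O(\sigma^k)$ to $\mathbb E[\chi f(F_1)]$ and to its $y$-derivatives.

Put $\widetilde R=\sum_{m=2}^k\sigma^{m-1}T_m(y,\xi)$. By Taylor's formula for $g$, the function $\chi(R-\widetilde R)$ has size $\sigma^k$. So does $1-\chi$, because $1\le(2\sigma|\xi|/\rho)^k$ on its support. We may therefore replace $\chi R^\nu$ by $\widetilde R^\nu$ in the first sum, and discard the powers $\sigma^j$ with $j\ge k$, with a total error $O(\sigma^k)$.

Let $\bar f(z)=\mathbb Ef(z+G\xi)$. For a polynomial $W$,
$$\mathbb E[W(\xi)f(z+G\xi)]=W^\sharp(\nabla)\bar f(z),\qquad W^\sharp(\theta)=\mathbb EW(\xi+G^t\theta).$$
Indeed, for the Hermite polynomial of multi-index $\nu$, both sides equal $(G^t\nabla)^\nu\bar f(z)$. Apply this identity to the derivatives of $f$ at $z=Ly$, and differentiate at $y=0$. Comparison with (2) gives
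$$\partial_y^\alpha\mathbb E[\chi f(F_1)]\big|_{y=0}=\sum_{j<k}\sigma^jA_{j,\alpha}(\nabla)\bar f(0)+O(\sigma^k),\tag{A.3}$$
uniformly in $f$.

**Passage to the indicator.** Choose functions $f_i$ as above that converge everywhere to $\mathbf 1_{\{z\le b\}}$. Then $\mathbb E[\chi f_i(F_1)]\to P_\chi$ pointwise. By (A.2), the derivatives of these functions up to order $r+1$ are uniformly bounded. By the Arzelà–Ascoli theorem, the convergence holds in $C^r$, and the derivatives of $P_\chi$ up to order $r$ are uniformly Lipschitz.

Also $\bar f_i\to\Phi_\Gamma(b-\cdot)$ with all derivatives. Hence (A.3) shows that $\partial^\alpha P_\chi(0)$ equals the right side of (3).

**Removal of the cutoff.** Let $D_\eta^\alpha$ denote the forward difference quotient at $y=0$ with step $\eta$. By (A.1),
$$\big|D_\eta^\alpha[P(\sigma\,\cdot)]-\partial^\alpha P_\chi(0)\big|\le C\big(\eta+\eta^{-r}e^{-\kappa/\sigma^2}\big).$$
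The choice $\eta=\sigma^k$ proves the assertion under (H1) alone. Under (H2) we also have
$$\big|D_\eta^\alpha[P(\sigma\,\cdot)]-\sigma^{|\alpha|}\partial^\alpha P(0)\big|\le C\eta\,e^{B/\sigma},$$
and the choice $\eta=e^{-2B/\sigma}$ proves (3). ∎

*Remark.* Under the global polynomial growth condition of Section 2.1, the integration by parts applies with $t=1$ and $W=1$, to any order and without a cutoff. The same limit argument shows that every derivative of $y\mapsto P(\sigma y)$ is bounded on $\{|y|\le1\}$, uniformly in $c$ and $\sigma\le1$. This gives (H2) for small $\sigma$.
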